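# Optimal PAC-Bayes Coverage Certificates for Learned Inductive Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive conformal prediction (ICP) loses its coverage guarantee when the score function is learned on the calibration data. Sharma et al. (2023) restored the guarantee with a PAC-Bayes bound, which adds a penalty of about $\frac12\log N+\log(1/\delta)$ to the KL divergence between posterior and prior. They left open the gap between this bound and Vovk's exact guarantee for a fixed score. We determine the best possible certificate for posteriors within a KL budget $K$, up to an error $O(N^{-3/5})$ that is uniform in $K$. The optimal penalty is $z^2/2$, where $z$ is the upper $\delta$-quantile of the standard normal distribution. This is smaller than the Chernoff penalty $\log(1/\delta)$, and at $K=0$ it recovers Vovk's margin to leading order. When no budget is fixed, we tighten the earlier miscoverage bound at every sample size. The term $\frac12\log N$ becomes $(\frac12+o(1))\log\mathrm{KL}$, and the coefficient $\frac12$ is optimal.

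## 1 Introduction

A set-valued predictor is useful when its sets are small and contain the truth with a known probability. ICP provides the second property by calibrating a threshold on a score function. Learning the score helps with the first, but normally requires separate data.

Sharma et al. (2023) showed that one dataset can serve both purposes. They randomize the parameters of the score and certify every posterior that stays within a KL budget of a prior. Their certificate is conservative even when nothing is learned: at zero budget it exceeds the exact guarantee of Vovk (2012, Prop. 2b) by an amount of order $\sqrt{\log N/N}$. They identify this gap as a limitation. We determine how much of it can be removed.

**Contributions:**

1. We strengthen their upper bound on miscoverage for all posteriors simultaneously, with no added assumptions (Theorem 1). The new penalty does not grow with $N$, and its leading coefficient cannot be lowered (Theorem 2).
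2. For a fixed budget, we bound the optimal certificate from both sides at every sample size (Theorem 3).
3. Our main result identifies the optimal certificate uniformly over all budgets (Theorem 4). For a fixed budget $K$ and large $N$, the necessary and sufficient margin is $\sqrt{2K+z^2}$ standard errors, compared with $\sqrt{2K+2\log(1/\delta)}$ for a Chernoff-type argument.

## 2 Background: Learned Inductive Conformal Prediction

An *instance* consists of a distribution $\mathcal D$ of pairs $(x,y)$, a jointly measurable real score $s(x,y;\theta)$, and a data-independent prior $P$ on $\theta$. We observe $N\ge2$ i.i.d. pairs from $\mathcal D$. For a calibration level $\hat\alpha$, let $k=\lfloor (N+1)\hat\alpha\rfloor$ and assume $1\le k\le N$.

The threshold $\tau^*_\theta$ is the $k$-th largest calibration score, and the prediction set is $\{y:s(x,y;\theta)\le\tau^*_\theta\}$. The miscoverage rates of a parameter and of a posterior $Q$ are
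$$L(\theta)=\mathbb P_{(x,y)\sim\mathcal D}\big(s(x,y;\theta)>\tau^*_\theta\big),\qquad \mathcal L_{\rm cov}(Q)=\mathbb E_{\theta\sim Q}L(\theta).$$

We write $\mathrm{KL}=\mathrm{KL}(Q\|P)$, use $\mathrm{kl}$ for the divergence between Bernoulli laws, and let $\bar\Phi$ be the standard normal tail. Put
$$q=\frac{k}{N+1},\qquad \sigma^2=q(1-q),\qquad a=\frac{k-1}{N-1}.$$
Let $M\sim\mathrm{Beta}(k,N+1-k)$ have density $f$, and let $B=f(a)$. Then
$$f(u)=B\,e^{-(N-1)\mathrm{kl}(a\|u)}. \tag{1}$$
For $\delta\in(0,1)$, define $u_\delta$ by $\mathbb P(M>u_\delta)=\delta$.

For fixed $\theta$, Vovk's bound says that $L(\theta)\le u_\delta$ with probability at least $1-\delta$. It is exact for atomless scores. Theorem 1 of Sharma et al. (2023) says that, with probability at least $1-\delta$, all $Q$ satisfy
$$(N-1)\,\mathrm{kl}\big(a\,\|\,\mathcal L_{\rm cov}(Q)\big)\le \mathrm{KL}+\log(B/\delta). \tag{2}$$
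Here $B\sim\sqrt{N/(2\pi\sigma^2)}$ when $q$ stays away from $0$ and $1$. A coverage certificate uses the upper bound on $\mathcal L_{\rm cov}(Q)$ implied by (2), and all our comparisons concern that side.

## 3 Related Work

**Learned score functions.** Stutz et al. (2021) and Bai et al. (2022) optimize conformal predictors and then recalibrate on held-out data. The closest work to ours is Sharma et al. (2023), whose predictor we analyze without modification. We know of no later improvement of (2) stated for this predictor.

**Tightness of PAC-Bayes bounds.** For ordinary losses, the counterpart of (2) is due to Maurer (2004). Catoni (2007) removes the $\log N$ term by fixing a temperature in advance, and adapts to the temperature with a union bound. Foong et al. (2021) show that the generic PAC-Bayes argument cannot get below the penalty $\log(1/\delta)$. They ask whether another technique can reach the exact binomial tail when $Q=P$, and they discuss Langford's question of whether the $\log N$ term can simply be dropped. For the conformal versions of these questions, Theorem 4 answers the first positively to leading order, and Theorem 2 answers the second negatively.

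The upper bound in Theorem 3 also follows from the fixed-temperature argument and the Beta moment bound of Perrault et al. (2024). We regard it as the baseline that Theorem 4 improves.

**Improvements on Markov's inequality.** Our Gaussian input is a sharp inequality of Gozlan et al. (2017), who credit van Handel with obtaining it independently and earlier. It rests on Ehrhard's inequality and was motivated by Talagrand's convolution conjecture. That conjecture has since been proved on the cube (Lu et al., 2026; Shaposhnikov, 2026), with constants that do not yield the Gaussian quantile. We also use the shifted Markov inequality underlying expected shortfall (Rockafellar and Uryasev, 2000), Lindeberg replacement for log-partition functions (Chatterjee, 2005), the quantile representation of Bahadur (1966), and the polynomial construction of limited independence (Joffe, 1974).

## 4 Sharp PAC-Bayes Coverage Bounds for Inductive Conformal Prediction

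We begin with a direct strengthening of (2). All proofs are in Appendix A.

**Theorem 1 (Simultaneous Bound on Coverage).** *Let $g(t)=(e+t)\log^2(e+t)$, and for $u\ge u_\delta$ let*
$$\Delta(u)=\log\Big(1+\frac{u_\delta B}{g(B(u-u_\delta))}\Big)>0.$$
*In every instance, with probability at least $1-\delta$, all $Q$ satisfy*
$$\mathcal L_{\rm cov}(Q)\le\max\big\{u\in[u_\delta,1]:(N-1)\mathrm{kl}(a\|u)+\Delta(u)\le \mathrm{KL}+\log(B/\delta)\big\}. \tag{3}$$
*If $q\in[\rho,1-\rho]$ with $\rho>0$, then on the same event every $Q$ with $\mathcal L_{\rm cov}(Q)\ge a$ satisfies*
$$(N-1)\mathrm{kl}\big(a\|\mathcal L_{\rm cov}(Q)\big)\le \mathrm{KL}+\tfrac12\log(3+\mathrm{KL})+2\log\log(3+\mathrm{KL})+C(\rho,\delta). \tag{4}$$

Since $\Delta>0$, the certificate (3) is strictly smaller than the one from (2) whenever the latter is below $1$. The next result shows that a logarithmic term has to remain.

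**Theorem 2 (Cost of Simultaneous Validity).** *Fix $\rho\in(0,\frac12)$. There is $C=C(\rho)$ such that, for $N\ge C$ and $q\in[\rho,1-\rho]$, some instance with atomless scores has the following property. With probability at least $1-2/N$, there is a $Q$ with $\mathcal L_{\rm cov}(Q)>a$, $\mathrm{KL}\le CN$ and*
$$(N-1)\mathrm{kl}\big(a\|\mathcal L_{\rm cov}(Q)\big)\ge \mathrm{KL}+\tfrac12\log N-3\log\log N-C.$$

Thus (4) is false with any coefficient smaller than $\frac12$.

The algorithm of Sharma et al. fixes its KL budget before seeing the data, and this permits more. Let $\varepsilon^*(K)$ be the infimum of those $\alpha$ for which, in every instance,
$$\mathbb P\big(\mathcal L_{\rm cov}(Q)\le\alpha\ \text{ for all $Q$ with }\mathrm{KL}\le K\big)\ge1-\delta. \tag{5}$$
This is the best certificate depending only on $(N,k,\delta,K)$, whatever the method of proof. For $x\ge0$, let $\varepsilon(x)$ be the solution $u\in[q,1)$ of $(N+1)\mathrm{kl}(q\|u)=x$.

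**Theorem 3 (Finite-Sample Bounds on the Optimal Certificate).** *For all $N,k,\delta$ and $K\ge0$,*
$$\max\Big\{\big(1-\tfrac1k\big)\varepsilon(K),\ \ u_\delta+\frac{1-u_\delta}{N+1}\Big\}\ \le\ \varepsilon^*(K)\ \le\ \varepsilon\big(K+\log(1/\delta)\big).$$

The second lower bound shows that Vovk's value $u_\delta$ is never exactly valid for randomized scores, even at $K=0$. The other two bounds place the penalty between $0$ and $\log(1/\delta)$, up to the factor $1-1/k$. Our main result locates it.

**Theorem 4 (Optimal PAC-Bayes Certificate on Coverage).** *Fix $\rho,\delta\in(0,\frac12)$ and let $\bar\Phi(z)=\delta$. There is $C=C(\rho,\delta)$ such that, whenever $q\in[\rho,1-\rho]$,*
$$\sup_{K\ge0}\ \big|\varepsilon^*(K)-\varepsilon(K+z^2/2)\big|\le CN^{-3/5}.$$
*In particular, uniformly for $0\le K\le N^{1/5}$,*
$$\varepsilon^*(K)=q+\sigma\sqrt{\frac{2K+z^2}{N}}+O(N^{-3/5}). \tag{6}$$

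The Berry–Esseen theorem for the binomial distribution gives $u_\delta=q+\sigma z/\sqrt N+O(1/N)$. Hence
$$0<\varepsilon^*(0)-u_\delta\le CN^{-3/5}.$$
The corresponding gap has order $N^{-1/2}$ for the Chernoff penalty and $\sqrt{\log N/N}$ for (2).

The worst-case instance explains the form of (6). A fraction $p$ of the sample affects all parameters alike, and contributes $z\sqrt p$ standard errors with probability about $\delta$. The rest affects different parameters independently, and the posterior extracts $\sqrt{2K(1-p)}$ standard errors from it. The maximum of the sum over $p$ is $\sqrt{2K+z^2}$.

## 5 Practical Implementation

### 5.1 Certifying coverage with a larger KL budget

Fix a target $\alpha\in(q,1)$, and call a budget $K\ge0$ *valid* if (5) holds. The budget of Sharma et al. is $K_0=(N-1)\mathrm{kl}(a\|\alpha)-\log(B/\delta)$.

**Corollary 4.1 (Valid and Optimal Budgets).** *For any fixed $\lambda>0$, each of*
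$$K_1=(N+1)\mathrm{kl}(q\|\alpha)-\log(1/\delta),\qquad K_2(\lambda)=\lambda\alpha-\log\mathbb E\big[e^{\lambda M}\mid M>u_\delta\big]$$
*is valid when it is nonnegative, and*
$$K_1-K_0=\log\frac{\sigma^2f(q)}{\alpha(1-\alpha)}>0.$$
*If $\alpha$ and $\delta<\frac12$ are fixed and $\sqrt N(\alpha-q)/\sigma\to x\in(z,\infty)$, then the supremum of the valid budgets tends to $(x^2-z^2)/2$, while $K_0\to-\infty$.*

### 5.2 Practical considerations

Both budgets are deterministic, so one may optimize $\lambda$ and take the larger of the two without a union bound. The result replaces $K_0$ in Algorithm 1 of Sharma et al., with no other change. The budget $K_2$ helps near the feasibility boundary: it is positive for small $\lambda$ as soon as $\alpha>\mathbb E[M\mid M>u_\delta]$.

## 6 Numerical Illustration

The table evaluates the formulas, in nats, for $N=999$, $\alpha=0.1$ and $\delta=0.05$. A negative entry certifies nothing. The last column omits the error term of Theorem 4, so it is not a certificate at this sample size.

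| $k$ | $K_0$ | $K_1$ | $(N+1)\mathrm{kl}(q\Vert\alpha)-z^2/2$ |
|---|---|---|---|
| 60 | 3.7 | 7.2 | 8.9 |
| 70 | −1.0 | 2.5 | 4.2 |
| 75 | −2.8 | 0.8 | 2.4 |
| 80 | −4.3 | −0.6 | 1.0 |

## 7 Conclusion

With a fixed KL budget, the optimal penalty for learned ICP is $z^2/2$, which closes the gap to Vovk's bound at leading order. Without a fixed budget, a penalty of $(\frac12+o(1))\log\mathrm{KL}$ is sufficient, and its coefficient is optimal.

**Limitations.** Theorem 4 keeps $\delta$ fixed and $q$ away from $0$ and $1$. Its constants are too large for small samples, where Theorem 1 and the budgets $K_1,K_2$ should be used. We have not run learning experiments or changed the efficiency bound of Sharma et al.

**Broader Impact.** Larger budgets allow more adaptation to scarce data at the same confidence. The guarantees still average over the posterior and assume i.i.d. data.

**Future work.** The order of $\varepsilon^*(0)-u_\delta$ lies between $N^{-1}$ and $N^{-3/5}$. Determining it, with usable constants, would help bring the optimal penalty to small samples.

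## A Proofs

Positive constants $c,C$ may change from line to line. They depend only on $\rho$ and $\delta$, and only on $\rho$ in the proof of Theorem 2.

We first reduce to uniform variables. Attach an independent uniform $\zeta_i$ to each sample point. With $t=s(x_i,y_i;\theta)$, put
$$U_{\theta,i}=\mathbb P_{\mathcal D}\big(s(x,y;\theta)>t\big)+\zeta_i\,\mathbb P_{\mathcal D}\big(s(x,y;\theta)=t\big).$$
For fixed $\theta$ these are i.i.d. uniform on $[0,1]$, so their $k$-th smallest value $M_\theta$ has the law of $M$. At least $N+1-k$ points have score at most $\tau^*_\theta$, and each of them has $U_{\theta,i}\ge L(\theta)$. Hence
$$L(\theta)\le M_\theta,\quad\text{with equality for atomless scores.} \tag{7}$$
The $\zeta_i$ appear only in the analysis.

**Lemma 1 (Donsker–Varadhan).** *If $h$ is measurable and bounded below, then $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$. For bounded $h$, equality holds at $Q\propto e^hP$.*

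The next lemma shows that only the upper tail of $M$ matters.

**Lemma 2.** *Let $\psi:[u_\delta,1]\to(-\infty,\infty]$ be convex, continuous, and finite except possibly at $1$. Suppose $\mathbb E[e^{\psi(M)}\mid M>u_\delta]\le1$. Then, with probability at least $1-\delta$, all $Q$ satisfy*
$$\mathcal L_{\rm cov}(Q)\le\max\{u\in[u_\delta,1]:\psi(u)\le\mathrm{KL}\}.$$

*Proof.* For $u\in[0,1]$, let $\tilde\psi(u)=\min\{\psi(v):\max(u,u_\delta)\le v\le1\}$. This function is constant up to a minimizer of $\psi$ and equals $\psi$ afterwards. It is therefore convex and nondecreasing.

Put $c_0=e^{\min\psi}\le1$ and $Z=\mathbb E_Pe^{\tilde\psi(M_\theta)}\ge c_0$. Since $e^{\tilde\psi}=c_0$ on $[0,u_\delta]$, Tonelli's theorem gives
$$\mathbb E(Z-c_0)=\mathbb E\big[(e^{\tilde\psi(M)}-c_0)\mathbf 1\{M>u_\delta\}\big]\le\delta(1-c_0).$$
Markov's inequality yields $\mathbb P(Z>1)\le\delta$ if $c_0<1$. If $c_0=1$, then $Z=1$ almost surely.

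On $\{Z\le1\}$, (7), Jensen's inequality and Lemma 1 give $\tilde\psi(\mathcal L_{\rm cov}(Q))\le\mathbb E_Q\tilde\psi(M_\theta)\le\mathrm{KL}$. So some $v\ge\max(\mathcal L_{\rm cov}(Q),u_\delta)$ has $\psi(v)\le\mathrm{KL}$. ∎

All our lower bounds use one construction.

**Lemma 3.** *Let $\omega$ be a random "type" with finitely many values. Let $H_\omega$ be continuous distribution functions on $[0,1]$ with $\mathbb EH_\omega(u)=u$. For any $\nu>0$, there is an instance with atomless scores whose sample points carry i.i.d. types $\omega_i$, with the following property. On a "good event" of probability at least $1-\nu$, when the sample is held fixed and $\theta\sim P$, the variables $U_{\theta,1},\dots,U_{\theta,N}$ are independent with distribution functions $H_{\omega_1},\dots,H_{\omega_N}$.*

*Proof.* Take $x=(\omega,n)$, with $n$ uniform on $\{1,\dots,m\}$ and $y$ uniform on $[0,1)$, all three independent. Let $P$ be uniform on $[0,1)^N$. Using generalized inverses, set
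$$s(x,y;\theta)=-H_\omega^{-1}\Big(\big(y+\textstyle\sum_{l=1}^N\theta_l\,n^{l-1}\big)\bmod1\Big).$$
For fixed $\theta$, the argument of $H_\omega^{-1}$ is uniform and independent of $\omega$. Thus $-s$ is uniform and $U_{\theta,i}=-s(x_i,y_i;\theta)$.

The $n_i$ are distinct with probability at least $1-N^2/m$. In that case $(n_i^{l-1})_{i,l}$ is a nonsingular integer matrix. It induces a surjective endomorphism of the torus, which preserves the uniform law. The $N$ arguments are then i.i.d. uniform under $P$. Take $m\ge N^2/\nu$. ∎

We now prove the results on simultaneous validity.

**Proof of Theorem 1.** Let $\psi=\Delta+\log(\delta/f)$. Both $1/f$ and $1/g$ are log-convex, and sums of log-convex functions are log-convex. Hence $\psi$ is convex. Since $\int_0^\infty dt/g(t)=1$,
$$\mathbb E[e^{\psi(M)}\mid M>u_\delta]=\int_{u_\delta}^1e^{\Delta(u)}du\le(1-u_\delta)+u_\delta=1.$$
Lemma 2 and (1) give (3).

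For (4), assume $\mathrm{KL}<\infty$. Let $u\ge a$ be the maximum in (3) and put $A=(N-1)\mathrm{kl}(a\|u)$. It suffices to bound $A$. We may assume that $N$ is large, since otherwise $B\le C$.

Chebyshev's inequality gives $|u_\delta-a|\le C/\sqrt N$ and $u_\delta\ge\rho/2$. Stirling's formula gives $B\le C\sqrt N$. Pinsker's inequality then gives $t:=B(u-u_\delta)\le C\sqrt{1+A}$. Using $\Delta(u)\ge\log(u_\delta B/g(t))$, we obtain
$$A\le\mathrm{KL}+\tfrac12\log(3+A)+2\log\log(3+A)+C.$$
This implies $A\le2\,\mathrm{KL}+C$. Substituting that into the right side proves (4). ∎

**Proof of Theorem 2.** We place independent fluctuations in many disjoint windows and let the posterior use a window with a large fluctuation.

*The instance.* Put
$$a'=\frac{k-1}{N},\quad \kappa(u)=\frac{u-a'}{u(1-u)},\quad \ell=\sqrt{\log N-6\log\log N},\quad J=\Big\lfloor\frac{\sqrt N}{\log N}\Big\rfloor.$$
Take equally spaced points $u_1,\dots,u_J$ spanning $[1-\rho/2,1-\rho/4]$. On a fixed neighborhood of this interval, $c\le\kappa\le C$. Define
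$$I_j=[u_j,u_j+N^{-1/2}],\qquad h_j=\frac{\ell}{\kappa(u_j)\sqrt N},\qquad T_j(u)=\big(h_j-\mathrm{dist}(u,I_j)\big)_+.$$
The $T_j$ are 1-Lipschitz, and for large $N$ they have disjoint supports in $(0,1)$. Apply Lemma 3 with $\nu=1/N$, with $\omega$ uniform on $\{\pm1\}^J$, and with $H_\omega(u)=u-\sum_j\omega^{(j)}T_j(u)$.

The sums $D_j=\sum_i\omega_i^{(j)}$ are independent. By Berry–Esseen,
$$\mathbb P\big(\ell\le D_j/\sqrt N\le2\ell\big)\ge\bar\Phi(\ell)-\bar\Phi(2\ell)-C/\sqrt N\ge c(\log N)^{5/2}/\sqrt N.$$
So this event occurs for some $j$, except with probability at most $e^{-c(\log N)^{3/2}}\le1/N$. Fix such a sample in the good event, and such a $j$.

*A local estimate.* Let $u\in I_j$. Under $P$, the count $W=\#\{i:U_{\theta,i}\le u\}$ is a sum of independent Bernoulli variables with means $p_i=u-\omega_i^{(j)}h_j$.

Shift all their log-odds by a common amount to get means $r_i^*$ with $\sum_i r_i^*=k-1$, and call the new law $P^*$. By the Lagrange condition, $r^*$ minimizes $\sum_i\mathrm{kl}(r_i\|p_i)$ subject to $\sum_i r_i=k-1$. The log-likelihood ratio is affine in $W$, so
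$$P(W=k-1)=P^*(W=k-1)\,e^{-\sum_i\mathrm{kl}(r_i^*\|p_i)}.$$
If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). Together with Chebyshev's inequality, this gives $P^*(W=k-1)\ge c/\sqrt N$.

To bound the exponent, use the feasible point
$$r_i=a'-\beta h_j\big(\omega_i^{(j)}-D_j/N\big),\qquad \beta=\frac{a'(1-a')}{u(1-u)},$$
and expand $\mathrm{kl}$ around $(a',u)$. The first-order terms sum to $-\kappa(u)h_jD_j$. The Hessian in direction $(\beta,1)$ equals
$$\frac{\beta^2}{a'(1-a')}-\frac{2\beta}{u(1-u)}+\frac{a'}{u^2}+\frac{1-a'}{(1-u)^2}=\kappa(u)^2.$$
The remaining terms are $O(Nh_j^3+h_j^2D_j^2/N)=o(1)$. Since $\kappa(u)h_j\sqrt N=\ell(1+O(N^{-1/2}))$,
$$\begin{aligned}\sum_i\mathrm{kl}(r_i\|p_i)&=N\mathrm{kl}(a'\|u)-\kappa(u)h_jD_j+\tfrac12N\kappa(u)^2h_j^2+o(1)\\&\le N\mathrm{kl}(a'\|u)-\ell^2/2+o(1).\end{aligned}$$
Because $W=k-1$ implies $M_\theta>u$, we conclude that
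$$P(M_\theta>u)\ge cN^{-1/2}e^{\ell^2/2-N\mathrm{kl}(a'\|u)}\qquad(u\in I_j).$$

*The posterior.* Let $\psi$ be the tangent line to $(N-1)\mathrm{kl}(a\|\cdot)$ at $u_j$. Its slope lies in $[cN,CN]$, and $\psi(u)\ge N\mathrm{kl}(a'\|u)-C$ on $I_j$. Therefore
$$\mathbb E_Pe^{\psi(M_\theta)}\ge\int_{I_j}\psi'\,e^{\psi(u)}P(M_\theta>u)\,du\ge ce^{\ell^2/2}.$$
For $Q\propto e^{\psi(M_\theta)}P$, the equality cases of Lemma 1 and (7) give
$$\psi(\mathcal L_{\rm cov}(Q))\ge\mathrm{KL}+\ell^2/2-C.$$
Since $\psi(a)\le0$ and $\psi(1)\le CN$, this forces $\mathcal L_{\rm cov}(Q)>a$ and $\mathrm{KL}\le CN$. Finally, $\psi\le(N-1)\mathrm{kl}(a\|\cdot)$ by convexity, which gives the stated inequality. ∎

Next we treat fixed budgets.

**Proof of Theorem 3.** For $\alpha\in[q,1)$, put
$$\beta=\frac{\alpha-q}{\alpha(1-q)},\qquad\chi(u)=k\log(1-\beta)-(N+1)\log(1-\beta u),\qquad V=\frac{M}{1-\beta+\beta M}.$$
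Substitution gives $\chi(\alpha)=(N+1)\mathrm{kl}(q\|\alpha)$. A change of variables shows that $V$ has density $e^\chi f$.

*Upper bound.* Take $\alpha=\varepsilon(K+\log(1/\delta))$. The function $\psi=\chi+\log\delta$ is convex and strictly increasing, with $\psi(\alpha)=K$. It satisfies the hypothesis of Lemma 2 because $\mathbb Ee^{\chi(M)}=1$. Thus (5) holds.

*First lower bound.* Assume $k\ge2$, since the bound is trivial otherwise. Take $\alpha=\varepsilon(K)$, and apply Lemma 3 with a single type and $\nu<1-\delta$. On the good event, $M_\theta$ has the law of $M$ under $P$, and the law of $V$ under $Q=e^{\chi(M_\theta)}P$. Moreover, $\mathrm{KL}(Q\|P)$ equals the divergence of the law of $V$ from that of $M$.

Write $M=G_1/(G_1+G_2)$, with independent Gamma variables of shapes $k$ and $N+1-k$. Multiplying them by $\alpha/q$ and $(1-\alpha)/(1-q)$ turns $M$ into $V$. Multiplying a Gamma variable of shape $m$ by $r$ costs divergence $m(r-1-\log r)$. Data processing therefore gives $\mathrm{KL}\le(N+1)\mathrm{kl}(q\|\alpha)=K$.

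Since $\mathbb E[(1-M)/M]=(N+1-k)/(k-1)$, Jensen's inequality gives
$$\mathcal L_{\rm cov}(Q)=\mathbb E\,\frac1{1+(1-\beta)\frac{1-M}{M}}\ge\frac1{1+\frac{k}{k-1}\frac{1-\alpha}{\alpha}}\ge\big(1-\tfrac1k\big)\alpha.$$

*Second lower bound.* Fix $0<u<u_\delta$. Use two types: uniform on $[0,u]$ with probability $u$, and uniform on $[u,1]$ otherwise. The number $j$ of points of the first type is below $k$ with probability $\mathbb P(M>u)>\delta$. For small $\nu$, the intersection with the good event still has probability above $\delta$. On it,
$$\mathcal L_{\rm cov}(P)=u+(1-u)\frac{k-j}{N+1-j}\ge u+\frac{1-u}{N+1}.$$
Let $u\uparrow u_\delta$. ∎

Theorem 4 needs two more lemmas. The first replaces $M_\theta$ by a normalized sum. Let $F_\theta$ be the empirical distribution function of the $U_{\theta,i}$, and define
$$S_\theta=\frac1{\sqrt N}\sum_{i=1}^N\frac{q-\mathbf 1\{U_{\theta,i}\le q\}}{\sigma},\qquad R_\theta=M_\theta-q-\frac{\sigma S_\theta}{\sqrt N}=M_\theta-2q+F_\theta(q).$$

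**Lemma 4.** *With probability at least $1-1/N$, all $Q$ satisfy*
$$\mathbb E_Q|R_\theta|\le\Big(\frac{10\,[\mathrm{KL}+\log(N(2N+7))]}{\sigma^4N}\Big)^{3/4}.$$

*Proof.* Fix $\theta$ and drop it from the notation. We have $|R|\le2$. For $0<r\le2$, let $w=\sigma^2r^{2/3}/2\le q$. Hoeffding's inequality gives
$$\mathbb P(|F(q)-q|>w)\le2e^{-N\sigma^4r^{4/3}/2}.$$

Now fix $j$ with $|j/N-q|\le w$, and let $t=2q-j/N+r>0$. If $F(q)=j/N$ and $R>r$, then the $k$-th order statistic exceeds $t$. This requires $t<1$ and $F(t)\le(k-1)/N\le q$, so
$$F(t)-F(q)-(t-q)\le-r.$$
The left side is an average of independent centered variables, bounded by $1$ and with variance at most $w+r$. By Bernstein's inequality, this event has probability at most
$$\exp\Big(-\frac{Nr^2}{2w+8r/3}\Big)\le e^{-Nr^{4/3}/5}.$$

Sum over $j$. The reflection $u\mapsto1-u$, $k\mapsto N+1-k$ changes the sign of $R$ and preserves $\sigma$. Hence
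$$\mathbb P(|R|>r)\le(2N+6)e^{-N\sigma^4r^{4/3}/5}.$$
Integrating gives $\mathbb E\exp(N\sigma^4|R|^{4/3}/10)\le2N+7$. Average over $P$, then apply Markov's inequality, Lemma 1 and Jensen's inequality. ∎

The second lemma replaces the Markov step of the usual PAC-Bayes proof. It uses Theorem 1.4 of Gozlan et al. (2017): if $\mathsf G$ is a standard Gaussian vector in $\mathbb R^m$ and $\phi:\mathbb R^m\to\mathbb R$ is convex with $\mathbb Ee^{\phi(\mathsf G)}=1$, then
$$\mathbb P(\phi(\mathsf G)\ge t)\le\bar\Phi(\sqrt{2t})\qquad(t>0). \tag{8}$$

**Lemma 5.** *Let $0<\lambda\le\sqrt N/2$ and $Y=\log\mathbb E_Pe^{\lambda S_\theta-\lambda^2/2}$. For $t>0$ and $0<\eta\le1$,*
$$\mathbb P(Y\ge t+\eta)\le\bar\Phi(\sqrt{2t})+\frac{144\lambda^3}{\sigma^3\eta^3\sqrt N}.$$

*Proof.* Let $h$ be the $C^2$ cubic spline that rises from $0$ at $t$ to $1$ at $t+\eta$ and is constant outside this interval. Its third derivative is $32/\eta^3$ on the outer quarters of the interval and $-32/\eta^3$ on the middle half. Then $|h'|\le2/\eta$ and $|h''|\le8/\eta^2$. It suffices to bound $\mathbb Eh(Y)$.

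Suppose first that $P$ has finitely many atoms, with weights $p_1,\dots,p_m$. Put $d=\lambda/\sqrt N$ and
$$\Lambda(v)=\log\sum_jp_je^{v_j}-\lambda^2/2.$$
Then $Y=\Lambda(\sum_iX_i)$ for i.i.d. centered vectors $X_i\in\mathbb R^m$. Their coordinates have variance $d^2$ and are bounded by $d/\sigma$.

Let $X_i'$ be independent centered Gaussian vectors with the same covariance. The function $\Lambda$ is convex and $\mathbb Ee^{\Lambda(\sum_i X_i')}=1$. So (8) gives
$$\mathbb Eh\big(\Lambda(\textstyle\sum_iX_i')\big)\le\bar\Phi(\sqrt{2t}).$$

Replace $X_i$ by $X_i'$ one at a time. Let $w$ be the sum of the other terms, and let $v$ be $X_i$ or $X_i'$. The first three derivatives of $r\mapsto\Lambda(w+rv)$ are the mean, variance and third central moment of $v_j$ under $\pi_r(j)\propto p_je^{w_j+rv_j}$. Put $\mu_r=\sum_j\pi_r(j)|v_j|^3$. The chain rule and Hölder's inequality give, for almost every $r$,
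$$\Big|\frac{d^3}{dr^3}h(\Lambda(w+rv))\Big|\le\frac{(32+24+16)\mu_r}{\eta^3}=\frac{72\mu_r}{\eta^3}.$$

For $v=X_i$, we have $\mu_r\le d^3/\sigma^3$. For $v=X_i'$, Jensen's inequality gives
$$\pi_r(j)\le\pi_0(j)\sum_l\pi_0(l)e^{r(v_j-v_l)},$$
and $\pi_0$ is independent of $v$. By Cauchy–Schwarz, for $r\in[0,1]$,
$$\mathbb E\mu_r\le\max_{j,l}\big(\mathbb Ev_j^6\;\mathbb Ee^{2r(v_j-v_l)}\big)^{1/2}\le\sqrt{15}\,d^3e^{4d^2}\le11d^3.$$

The Taylor terms of order at most two have equal expectations for $X_i$ and $X_i'$. The total replacement error is therefore at most
$$\frac{12Nd^3(\sigma^{-3}+11)}{\eta^3}\le\frac{144\lambda^3}{\sigma^3\eta^3\sqrt N}.$$

This bound does not depend on $m$. For general $P$, apply it to the empirical measure of $m$ independent draws from $P$. Since $S_\theta$ is bounded, the strong law and bounded convergence give the result as $m\to\infty$. ∎

**Proof of Theorem 4.** We may assume that $N$ is large.

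*Large budgets.* Let $K\ge N^{1/5}$. By Theorem 3 and $z^2/2\le\log(1/\delta)$, both $\varepsilon^*(K)$ and $\varepsilon(K+z^2/2)$ lie in
$$\big[\varepsilon(K)-1/k,\ \varepsilon(K+\log(1/\delta))\big].$$
The function $\varepsilon$ is concave with $\varepsilon(0)=q$, and Pinsker's inequality gives $\varepsilon(K)-q\le\sqrt{K/(2N)}$. The interval therefore has length at most
$$\frac1k+\frac{\log(1/\delta)}{\sqrt{2NK}}\le CN^{-3/5}.$$

From now on, let $K\le N^{1/5}$ and $\lambda=\sqrt{2K+z^2}\in[z,CN^{1/10}]$. Taylor expansion gives
$$\varepsilon(K+z^2/2)=q+\sigma\lambda/\sqrt N+O(N^{-4/5}),$$
so it remains to prove (6). By Lemma 4, with probability at least $1-1/N$,
$$\big|\mathbb E_QM_\theta-q-\sigma\,\mathbb E_QS_\theta/\sqrt N\big|\le CN^{-3/5}\quad\text{whenever }\mathrm{KL}\le K. \tag{9}$$

*Upper bound.* Take $\eta=(\lambda^3/\sqrt N)^{1/4}\in[cN^{-1/8},CN^{-1/20}]$, and define $t$ by
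$$\bar\Phi(\sqrt{2t})=\delta-144\eta/\sigma^3-1/N.$$
Then $t\le z^2/2+C\eta$. By Lemma 5, with probability at least $1-\delta$ both (9) and $Y\le t+\eta$ hold. On this event, Lemma 1 gives, for all $Q$ with $\mathrm{KL}\le K$,
$$\lambda\,\mathbb E_QS_\theta\le K+\frac{\lambda^2}2+\frac{z^2}2+C\eta=\lambda^2+C\eta.$$
Since $\eta/\lambda\le CN^{-1/8}$, (7) and (9) yield $\mathcal L_{\rm cov}(Q)\le q+\sigma\lambda/\sqrt N+CN^{-3/5}$.

*Lower bound.* Put $p=z^2/\lambda^2$, so that $K=(1-p)\lambda^2/2$. Apply Lemma 3 with $\nu=1/N$ and three types:

- *low*, uniform on $[0,q]$, with probability $pq$;
- *high*, uniform on $[q,1]$, with probability $p(1-q)$;
- *free*, uniform on $[0,1]$, with probability $1-p$.

Let $\xi_i$ equal $-(1-q)/\sigma$, $q/\sigma$ or $0$ according as point $i$ is low, high or free. Put $T=N^{-1/2}\sum_i\xi_i$. On the good event, the low and high points contribute exactly $T$ to $S_\theta$ for $P$-almost every $\theta$.

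The $\xi_i$ have mean $0$, variance $p$ and third absolute moment at most $p/\sigma$. The Berry–Esseen error for $T/\sqrt p$ is thus at most $C/\sqrt{pN}\le CN^{-2/5}$. It follows that
$$\mathbb P\big(T\ge\sqrt p\,(z-N^{-1/5})\big)\ge\delta+cN^{-1/5}.$$
The number $n_0$ of free points is at least $(1-p)N-N^{3/5}$, except with probability $e^{-2N^{1/5}}$. So with probability strictly above $\delta$, these two bounds, the good event and (9) all hold. Fix such a sample.

Let $q'=q-\sigma\lambda/\sqrt N$. Then $\mathrm{kl}(q'\|q)=\frac{\lambda^2}{2N}(1+O(N^{-2/5}))$, and hence
$$n:=\min\big\{n_0,\ \lfloor K/\mathrm{kl}(q'\|q)\rfloor\big\}\ge(1-p)N-CN^{3/5}.$$
Under $P$, the indicators $\mathbf 1\{U_{\theta,i}\le q\}$ at the free points are i.i.d. Bernoulli$(q)$. Define $dQ/dP$ as the product likelihood ratio that makes $n$ of them Bernoulli$(q')$. Then $\mathrm{KL}=n\,\mathrm{kl}(q'\|q)\le K$, and
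$$\mathbb E_QS_\theta=T+\frac{n\lambda}{N}\ge z\sqrt p+(1-p)\lambda-CN^{-1/5}=\lambda-CN^{-1/5}.$$
By (9) and equality in (7), $\mathcal L_{\rm cov}(Q)\ge q+\sigma\lambda/\sqrt N-CN^{-3/5}$. Since this happens with probability above $\delta$, the same lower bound holds for $\varepsilon^*(K)$. ∎

**Proof of Corollary 4.1.** The validity of $K_1$ was shown in the proof of Theorem 3. For $K_2(\lambda)$, apply Lemma 2 to $\psi(u)=\lambda u-\log\mathbb E[e^{\lambda M}\mid M>u_\delta]$.

By (1), $K_0=\log(\delta/f(\alpha))$. Therefore
$$e^{K_1-K_0}=f(\alpha)\,e^{(N+1)\mathrm{kl}(q\|\alpha)}=\frac{\sigma^2f(q)}{\alpha(1-\alpha)}.$$
Now $\sigma^2f(q)=G(k,N+1-k)$, where
$$G(m,n)=\frac{\Gamma(m+n)\,m^mn^n}{\Gamma(m)\Gamma(n)(m+n)^{m+n}},\qquad\frac{G(m+1,n)}{G(m,n)}=\frac{(1+\frac1m)^{m+1}}{(1+\frac1{m+n})^{m+n+1}}>1.$$
Since $G$ is symmetric and $N\ge2$, we get $\sigma^2f(q)>G(1,1)=\frac14\ge\alpha(1-\alpha)$.

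Finally, by (6), a fixed $K$ is eventually valid if $2K+z^2<x^2$ and eventually invalid if $2K+z^2>x^2$. Validity is monotone in $K$, which gives the stated limit. Meanwhile $K_0=x^2/2-\log(B/\delta)+o(1)\to-\infty$. ∎
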